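# On the Rank Minimization Problem Over a Type $\mathcal Z$ Linear Matrix Inequality With One Fixed Entry

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mesbahi and Papavassilopoulos showed that, when $Q\preceq0$, a semidefinite program finds an $n\times n$ matrix $X\succeq0$ of least rank satisfying $Q+X-\sum_{i=1}^kM_iXM_i'\succeq0$. We study what remains of this result when one entry of $X$ is prescribed and the map $X\mapsto\sum_iM_iXM_i'$ has spectral radius less than one. Let the entry be diagonal, and fix $\alpha,\beta\in(0,1)$. If $\alpha+\beta>1$, distinguishing minimal rank at most $n^\alpha$ from minimal rank at least $n-n^\beta$ is NP-hard, already for $k=2$ and $Q=0$. If $\alpha+\beta<1$, it can be done in randomized polynomial time for all $k$ and all $Q\preceq0$. In particular, the minimal rank is NP-hard to approximate within $n^{1-\epsilon}$. If the prescribed entry is off the diagonal, as in feedback synthesis, the exact problem is NP-hard even for $k=1$.**

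***Index Terms*— Computational complexity, invariant subspaces, least element theory, linear matrix inequalities, rank minimization problem.**

## I. Introduction

Least element theory explains why certain nonconvex problems can be solved by convex programming. If a matrix $H$ has nonpositive off-diagonal entries, then the set $\{x\ge0:q+Hx\ge0\}$ is closed under componentwise minima. When nonempty, it has a least element, which has the smallest support and is found by a linear program. Mesbahi and Papavassilopoulos [8] obtained a matrix counterpart of this fact. They call a map of *type $\mathcal Z$* if it has the form $X\mapsto X-\Phi(X)$, where

$$\Phi(X)=\sum_{i=1}^kM_iXM_i',\qquad M_i\in\mathbb R^{n\times n}.$$

For $Q\preceq0$ they prove that

$$\Gamma:=\{X\succeq0:Q+X-\Phi(X)\succeq0\}$$

is a *hyper-lattice*, meaning that any two of its elements have a common lower bound in it. They deduce that an element of least trace has least rank. Parrilo and Khatri [9] extended this approach to cone-invariant inequalities.

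The control application in [8] needs more, since there some entries of $X$ are prescribed. It is treated under the assumption that the restricted set is still a hyper-lattice. For vectors no such assumption is necessary, because prescribing any number of components preserves closure under minima. We examine the smallest matrix problem of this kind:

$$\mu:=\min\{\operatorname{rank}X:X\in\Gamma,\ X_{11}=1\}. \tag{1}$$

Can (1) be solved efficiently, by trace minimization or otherwise? If a solution of very low rank exists, can one at least certify that the minimal rank is appreciably below $n$?

To make the second question precise, call $\Phi$ *stable* if its spectral radius is less than one. For fixed $\alpha,\beta\in(0,1)$, let GAP$(\alpha,\beta)$ be the problem of distinguishing

$$\mu\le n^\alpha\qquad\text{from}\qquad\mu\ge n-n^\beta,$$

given rational data with $\Phi$ stable and $Q\preceq0$. Here $n$ is assumed to exceed a suitable constant depending on $\alpha$ and $\beta$. We show that the complexity changes across the line $\alpha+\beta=1$. Above the line the problem is NP-hard, even when $k=2$, $Q=0$, and $\Phi$ is nilpotent. Below the line it is solvable in randomized polynomial time.

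Earlier inapproximability results concern problems with arbitrarily many linear equations. Sparse solutions of such equations are treated in [2], and sparse vectors in real subspaces in [3]. The closest result known to us is that of Guruswami, Ren, and Tang [5]. For subspaces of $n\times n$ matrices over finite fields of characteristic two, they obtain a gap of rank one versus rank $n^{c/\log\log n}$, assuming that NP has no subexponential algorithms. Like them, we linearize a hard problem by moments. In (1), however, the free parameters of a linear system count toward $n$. We therefore need a construction whose number of parameters is nearly linear in the rank that it forces.

Section II-A expresses the minimal rank through invariant subspaces. Section II-B proves the lower bound, and Section II-C gives the algorithm that matches it. Section III treats an off-diagonal entry and a single term, as in the feedback application of [8].

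We write $T'$ for the transpose of $T$, $A\bullet B$ for the trace of $AB$, and $e_i$ for the $i$th unit vector. A minimum over the empty set is $+\infty$. Input matrices are rational and written in binary, while $X$ ranges over real symmetric matrices.

## II. The MIN-RANK Problem With One Fixed Entry

The hyper-lattice property can be lost as soon as one entry is fixed. Take $n=2$, $\Phi=0$, and $Q=0$. The matrices $(e_1\pm e_2)(e_1\pm e_2)'$ are feasible in (1), and zero is their only positive semidefinite common lower bound. This alone does not make the problem difficult, since a feasible semidefinite system with one linear equation always has a solution of rank at most one [10]. The difficulty comes from the interaction of the equation with $\Phi$.

### A. Which Ranges Are Feasible?

*Definition II.1:* A subspace of $\mathbb R^n$ is *invariant* if every $M_i$ maps it into itself. It is *visible* if it contains a vector with nonzero first coordinate. The smallest invariant subspace containing $w$ is denoted by $\langle w\rangle$.

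For stable $\Phi$ and $Q\preceq0$, put

$$\mathcal G(P):=\sum_{t\ge0}\Phi^t(P),\qquad X_*:=\mathcal G(-Q),\qquad V_*:=\operatorname{range}X_*.$$

The range of a sum of positive semidefinite matrices is the sum of their ranges. Hence $\mathcal G(ww')$ has range $\langle w\rangle$, and $V_*$ is invariant.

*Lemma II.1:* Let $\Phi$ be stable and $Q\preceq0$. Then $\Gamma=\{X_*+\mathcal G(P):P\succeq0\}$. If $C$ is symmetric and $C\bullet X_*<1$, the least rank of a matrix $X\in\Gamma$ with $C\bullet X=1$ is

$$\min\{\dim(V_*+\langle w\rangle):C\bullet\mathcal G(ww')>0\}. \tag{2}$$

In particular, if $(X_*)_{11}<1$, then $\mu$ is the least dimension of a visible invariant subspace containing $V_*$.

*Proof:* The map $\mathcal G$ inverts $X\mapsto X-\Phi(X)$ and preserves positive semidefiniteness. This gives the description of $\Gamma$.

Suppose that $X=X_*+\mathcal G(P)$ satisfies $C\bullet X=1$, and write $P=\sum_jw_jw_j'$. Then $C\bullet\mathcal G(w_jw_j')>0$ for some $j$, and the range of $X$ contains $V_*+\langle w_j\rangle$. Conversely, if $C\bullet\mathcal G(ww')>0$, then $X_*+t\mathcal G(ww')$ is feasible for some $t>0$, and its range is $V_*+\langle w\rangle$. For $C=e_1e_1'$, the condition in (2) says that $\langle w\rangle$ is visible. □

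### B. How Hard Is It to Estimate the Minimal Rank?

We start from Plaisted's encoding of satisfiability by sparse polynomials [12], and recall its proof.

*Lemma II.2 [12]:* From a 3SAT formula one can compute, in polynomial time, a family $\mathcal H$ of integer polynomials, given by their nonzero terms with binary exponents, such that the following hold.

1) If the formula is satisfiable, the polynomials have a common root of modulus one.
2) Otherwise, they have no common complex root.

*Proof:* Assign the $i$th prime $p_i$ to the variable $x_i$, and let $p$ be the product of the assigned primes. Represent $x_i$ and its negation, respectively, by

$$z^{p/p_i}-1\qquad\text{and}\qquad\sum_{l=0}^{p_i-1}z^{lp/p_i}.$$

Let $\mathcal H$ contain, for each clause, the product of the polynomials of its literals. A common root $z$ gives a satisfying assignment, in which $x_i$ is true exactly when $z^{p/p_i}=1$. Conversely, given a satisfying assignment, choose an integer $\nu$ that is $0$ modulo $p_i$ for true variables and $1$ modulo $p_i$ for false ones. Then $\exp(2\pi\mathrm i\nu/p)$ is a common root. □

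We shall represent a root by its sequence of powers. Let $\sigma$ be the shift on sequences $u=(u_j)_{j\ge0}$, so that $(\sigma u)_j=u_{j+1}$. We say that $u$ has *order at most $K$* if $f(\sigma)u=0$ for a nonzero polynomial $f$ of degree at most $K$. Equivalently, $u_j=c'A^jb$ for some vectors $b,c$ and a matrix $A$ of size at most $K$. The following facts are immediate from these descriptions.

1) Orders are subadditive under addition of sequences.
2) A sequence of order at most $K$ whose first $K$ terms vanish is zero.
3) If $u$ has order at most $K$, so do $(u_{e+mj})_{j\ge0}$ and $H(\sigma)u$, for all integers $e,m\ge0$ and all polynomials $H$.
4) If $u$ has order at most $K$ and is eventually zero, then $u_j=0$ for $j\ge K$. Indeed, its minimal annihilating polynomial is then a power of $z$.

The next lemma shows that logarithmically many arithmetic progressions suffice to test such a sequence. Its counting step is the usual distance argument for a product of parity-check codes.

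*Lemma II.3:* Let $m_1,\dots,m_\rho$ be pairwise coprime positive integers, and let $v$ have order less than $2^\rho$. If $v_{m_ij}=0$ for all $i$ and all $j\ge0$, then $v$ is eventually zero.

*Proof:* For large $j$ we have $v_j=\sum_{z\in Z}f_z(j)z^j$, where the $f_z$ are nonzero polynomials, $Z\subset\mathbb C\setminus\{0\}$, and $|Z|<2^\rho$. Thus

$$\sum_{z\in Z}f_z(m_ij)(z^{m_i})^j=0$$

for large $j$. The sequences $j^ay^j$, for distinct pairs $(a,y)$ with $y\ne0$, have linearly independent tails. It follows that for each $z\in Z$ and each $i$ there is $\hat z\in Z$ with $\hat z\ne z$ and $\hat z^{m_i}=z^{m_i}$.

Let $\Omega_i$ be the group of roots of unity whose order divides $m_1\cdots m_i$, with $\Omega_0=\{1\}$. By coprimality, $z\Omega_{i-1}$ and $\hat z\Omega_{i-1}$ are disjoint subsets of $z\Omega_i$. Induction on $i$ now gives $|Z\cap z\Omega_i|\ge2^i$ for every $z\in Z$. Taking $i=\rho$ shows that $Z$ is empty. □

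We can now prove the lower bound.

*Theorem II.4:* Let $\alpha,\beta\in(0,1)$ and $\alpha+\beta>1$. Then GAP$(\alpha,\beta)$ is NP-hard, even for feasible instances with $k=2$, $Q=0$, and $\Phi$ nilpotent. Consequently, for every fixed $\epsilon\in(0,1)$, approximating $\mu$ within a factor $n^{1-\epsilon}$ is NP-hard on these instances.

*Proof:* Take a formula of size $s$ and its family $\mathcal H$. Let $\mathcal E$ be the set of exponents occurring in $\mathcal H$, and let $D$ be least such that $2^D>\max\mathcal E$. The construction has two positive integer parameters $\rho$ and $T$, which are chosen at the end. Put $K=2^\rho-1$. Let $q_1<\dots<q_\rho$ be the first $\rho$ primes, and let $L=2^h$ be the least power of two with $L\ge2q_\rho K$.

*Step 1: A linear system.* A *table* is a vector $(v_0,\dots,v_{L+K-1})$. Its *windows* are the vectors

$$(v_j,\dots,v_{j+K})\in\mathbb R^{K+1},\qquad0\le j<L.$$

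The unknowns are a table $u$ and tables $u^{q,e,t}$, for $q\in\{q_1,\dots,q_\rho\}$, $e\in\mathcal E$, and $1\le t\le D$. We set $u^{q,e,0}:=u$. For each $q$ and $e$, expand $e=\sum_{t<D}d_tq^t$ in base $q$ and impose

$$u^{q,e,t+1}_j=u^{q,e,t}_{d_t+qj}\qquad(0\le t<D,\ 0\le j<2K). \tag{3}$$

For each $q$ and each $H=\sum_eH_ez^e\in\mathcal H$, impose

$$\sum_eH_eu^{q,e,D}_j=0\qquad(0\le j<K). \tag{4}$$

Every table position used in (3) and (4) is less than $L$. Let $E_0$ be the solution space.

Suppose that the formula is satisfiable, and let $\zeta$ be a common root of modulus one. Put $u_j=\operatorname{Re}\zeta^{j-K}$ for all $j\ge0$, and

$$u^{q,e,t}_j=u_{(e\bmod q^t)+q^tj}.$$

Truncating these sequences gives an element of $E_0$ with $u_K=1$. Each of its tables is an initial segment of a sequence of order at most two.

*Step 2: Unsatisfiable formulas.* Suppose that the formula is unsatisfiable. We claim that every element of $E_0$ with $u_K\ne0$ has a table whose windows span $\mathbb R^{K+1}$.

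Assume that no table has this property. For each table $v$, a nonzero vector orthogonal to its windows gives a recurrence of degree at most $K$. Hence $v$ agrees, at positions below $L$, with an infinite sequence $\tilde v$ of order at most $K$.

By facts 1)–3), the equations (3) hold for these infinite sequences at every $j\ge0$. Therefore

$$\tilde u^{q,e,D}_j=\tilde u_{e+q^Dj}\qquad(j\ge0).$$

By (4), the sequence $\big((H(\sigma)\tilde u)_{q^Dj}\big)_{j\ge0}$ begins with $K$ zeros. It has order at most $K$, so it vanishes. Lemma II.3, with $m_i=q_i^D$, shows that $H(\sigma)\tilde u$ is eventually zero for each $H\in\mathcal H$.

The polynomials in $\mathcal H$ have no common root, so they generate the unit ideal of $\mathbb R[z]$. Thus $\tilde u$ is eventually zero. Fact 4) gives $u_K=0$, which proves the claim.

*Step 3: The two matrices.* Append tables that are identically zero until the number of tables is a power of two, say $2^g$. We take $\mathbb R^n$ to be a direct sum of layers $E_0,E_1,\dots,E_{g+h+T}$. Both $M_1$ and $M_2$ annihilate the last layer and send every other layer into the next, as follows.

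- For $1\le t\le g$, the layer $E_t$ consists of all lists of $2^{g-t}$ tables. On $E_{t-1}$, the map $M_1$ keeps the first half of the list and $M_2$ keeps the second half.
- For $1\le t\le h$, the layer $E_{g+t}$ is $\mathbb R^{L/2^t+K}$. On the preceding layer, $M_1$ deletes the last $L/2^t$ entries and $M_2$ deletes the first $L/2^t$ entries.
- The last $T$ layers are copies of $E_{g+h}=\mathbb R^{K+1}$. Both maps pass from each copy to the next by the identity.

Then $\Phi$ is nilpotent. The products of $g+h$ factors $M_i$, applied to an element of $E_0$, give exactly the windows of its tables.

If $u_K$ vanishes on $E_0$, the formula is unsatisfiable by Step 1. In that case we output a fixed instance with $\mu=n$, namely a lower shift $M_1$ with $M_2=0$. Otherwise, we compute a rational basis of $E_0$ in which $u_K$ is the first coordinate, and use the standard bases of the other layers. Take $Q=0$.

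Let $w_0$ denote the component in $E_0$ of a vector $w$. The subspace $\langle w\rangle$ is visible exactly when $u_K\ne0$ in $w_0$. A product of $t$ factors sends $w$ into the sum of the layers with index at least $t$. The component of the result in $E_t$ is the image of $w_0$ under that product. This triangular structure gives $\dim\langle w\rangle\ge\dim\langle w_0\rangle$. By Lemma II.1,

$$\mu=\min\{\dim\langle w_0\rangle:w_0\in E_0,\ u_K\ne0\}.$$

For a satisfiable formula, use the element $w_0$ found in Step 1. In a layer $t\le g$, the space $\langle w_0\rangle$ has dimension at most $2^t$. In each later layer it is spanned by segments, of a fixed length, of $2^g$ sequences of order at most two. Hence

$$\mu\le2^{g+1}(g+h+1+T). \tag{5}$$

For an unsatisfiable formula, Step 2 shows that every admissible $\langle w_0\rangle$ contains the last $T$ layers in full. Hence

$$n-\mu\le(g+h+1)2^g(L+K). \tag{6}$$

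*Step 4: The parameters.* For fixed positive integers $a$ and $b$, take $T=s^a$ and choose $\rho$ so that $s^b\le2^\rho<2s^b$. The construction then takes polynomial time, and $n\ge T(K+1)\ge s^{a+b}$.

We have $2^g\le2(1+\rho|\mathcal E|D)$, where $|\mathcal E|D$ is bounded by a polynomial in $s$ that does not depend on $a$ or $b$. The numbers $\rho$, $g$, $h$, and $L/K$ are polylogarithmic in $s$. Thus there is a positive integer $c$, independent of $a$ and $b$, such that for large $s$ the right sides of (5) and (6) are at most $s^{a+c}$ and $s^{b+c}$, respectively. Small formulas can be padded.

Choose an integer $m$ with $(\alpha+\beta-1)m\ge2c+1$, and set

$$a=\lfloor\alpha m\rfloor-c,\qquad b=m-a.$$

Both are positive, and $a+c\le\alpha m$ and $b+c\le\beta m$. Therefore (5) gives $\mu\le n^\alpha$, while (6) gives $\mu\ge n-n^\beta$.

For the last assertion of the theorem, take $\alpha=\epsilon/2$ and $\beta=1-\epsilon/4$. □

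### C. Certifying a Rank Deficiency

We now show that the exponents in Theorem II.4 cannot be improved, apart from the boundary case, unless NP has randomized polynomial-time algorithms. The method repeatedly shrinks the ambient space while retaining all small invariant subspaces. When it can shrink no further, the remaining space has a quotient with many irreducible summands. A minimal visible invariant subspace uses at most one of them.

In this subsection, a *rational procedure* is one that uses polynomially many field operations and tests for zero. The first lemma is the standard greedy method for increasing the rank in a space of matrices; see, for example, [6]. Products such as $\mathcal Sw$ and $\mathcal SW$ denote linear spans.

*Lemma II.5:* Let $\mathcal S$ be a space of linear maps $W\to Y$, and let $F\subseteq Y$ be a subspace, both given by rational spanning sets. A rational procedure finds $a\in\mathcal S$ such that, for every $w\in W$,

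$$aw\in F\quad\Longrightarrow\quad\mathcal Sw\subseteq F+aW. \tag{7}$$

*Proof:* Pass to $Y/F$ and start with $a=0$. Condition (7) can be checked on a basis of $\ker a$ and the spanning set of $\mathcal S$. If it fails, we obtain $b\in\mathcal S$ and $w\in\ker a$ with $bw\notin aW$.

Let $aw_1,\dots,aw_m$ be a basis of $aW$. The vectors

$$(a+tb)w_1,\ \dots,\ (a+tb)w_m,\ bw$$

are independent at $t=0$, and hence for all but at most $m$ values of $t$. Since $(a+tb)w=tbw$, some $t\in\{1,\dots,m+1\}$ gives $\operatorname{rank}(a+tb)>m$. Replace $a$ by $a+tb$ and repeat. There are at most $\dim W$ replacements. □

We need some classical facts about matrix algebras [11]. Let $E\ne0$ be an invariant subspace, and let $\mathcal A$ be the real algebra with identity generated by the restrictions of the $M_i$ to $E$. Its radical is the nilpotent ideal

$$J=\{a\in\mathcal A:\operatorname{trace}(ab)=0\text{ for all }b\in\mathcal A\}.$$

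The complexification of $\mathcal A/J$ is a direct sum of full matrix algebras. Every invariant subspace of $W:=E/JE$ is a direct sum of irreducible ones. The complexification of a real irreducible subspace is either irreducible or a sum of two irreducible subspaces of equal dimension.

Let $W_d$ be the sum of the real irreducible subspaces of $W$ whose complex constituents have dimension $d$. Then $W=\bigoplus_dW_d$, and

$$\ell(E):=\sum_d\frac{\dim W_d}{d}$$

is the number of irreducible summands in the complexification of $W$.

*Lemma II.6:* Given an invariant subspace $E\ne0$ with a rational basis and an integer $1\le r\le n$, a rational procedure finds an invariant subspace $\hat E\subseteq E$ with the following properties.

1) It contains every real invariant subspace of $E$ of dimension at most $r$.
2) If $\hat E=E$, then $\dim E\le2r\,\ell(E)$.

*Proof:* Bases of $\mathcal A$, of the powers of $J$, and of $W$ are obtained by Gaussian elimination. To obtain $W_d$, let $\tau(a)$ be the trace of left multiplication by $a$ on $\mathcal A/J$. Take dual bases $(a_i)$ and $(a^i)$ of $\mathcal A/J$ for the nondegenerate form $\tau(ab)$, and put

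$$z=\sum_{i,j}a_ia_ja^ia^j.$$

This element does not depend on the basis, so we may evaluate it using the matrix units $\varepsilon_{pq}$ of the complexification. In a block of size $d$, the dual of $\varepsilon_{pq}$ is $\varepsilon_{qp}/d$. A product $\varepsilon_{pq}\varepsilon_{st}\varepsilon_{qp}\varepsilon_{ts}$ vanishes unless all four indices agree. Thus $z=d^{-2}I$ on this block, and $W_d$ is the kernel of $z-d^{-2}I$ on $W$.

With $J^0=\mathcal A$, let

$$Y=\bigoplus_{i\ge0}J^iE/J^{i+1}E,$$

so that $\dim Y=\dim E$. Each element of $J^i$ induces a map from $W$ to the $i$th summand. Let $\mathcal S$ be the span of all these maps. Then $\mathcal SW=Y$ and $\mathcal S\mathcal A=\mathcal S$. If $U\subseteq E$ is invariant and $\bar U$ is its image in $W$, then

$$\dim\mathcal S\bar U\le\sum_i\dim(J^iU/J^{i+1}U)=\dim U. \tag{8}$$

Start with $F=0$. For each $d\le r$, perform the following step $\lceil r/d\rceil$ times: apply Lemma II.5 to the restriction of $\mathcal S$ to $W_d$, and replace $F$ by $F+aW_d$. At the end,

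$$\dim F\le\sum_{d\le r}\lceil r/d\rceil\dim W_d\le2r\,\ell(E). \tag{9}$$

Let $\hat E$ be the inverse image in $E$ of $\{w\in W:\mathcal Sw\subseteq F\}$. It is invariant because $\mathcal S\mathcal A=\mathcal S$. If $\hat E=E$, then $F=Y$, and (9) proves 2).

To prove 1), let $U\subseteq E$ be invariant with $\dim U\le r$, and let $N$ be an irreducible summand of $\bar U$. Then $N\subseteq W_d$ for some $d\le\dim N\le r$. Consider one of the steps performed for this $d$.

If $aw\in F$ for some nonzero $w\in N$, then $N=\mathcal Aw$, and (7) gives $\mathcal SN=\mathcal Sw\subseteq F+aW_d$. Otherwise, $a$ is injective on $N$ modulo $F$, and the step increases $\dim(F\cap\mathcal SN)$ by at least $d$. By (8), $\dim\mathcal SN\le r$. Hence $\mathcal SN\subseteq F$ after $\lceil r/d\rceil$ steps. This holds for every summand $N$, so $U\subseteq\hat E$. □

*Theorem II.7:* Let $\Phi$ be stable, $Q\preceq0$, and $r$ an integer with $1\le r\le n$. A randomized polynomial-time algorithm returns one of the assertions

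$$\mu>r,\qquad\qquad\mu\le n-\frac n{2r}+2, \tag{10}$$

and the returned assertion is true with probability at least $2/3$. Consequently, GAP$(\alpha,\beta)$ is solvable in randomized polynomial time when $\alpha+\beta<1$.

*Proof:* Compute $X_*$ exactly by solving a linear system. By Lemma II.1, $\mu=\infty$ if $(X_*)_{11}>1$, and $\mu=\operatorname{rank}X_*$ if $0<(X_*)_{11}\le1$. In these cases we can select a true assertion, since $r\le n-n/(2r)+2$.

Now let $(X_*)_{11}=0$, so that $V_*$ is not visible, and put $v=\dim V_*$. If $v\ge r$, then $\mu>r$. Otherwise, pass to $\mathbb R^n/V_*$. This decreases each of $n$, $r$, and $\mu$ by $v$. Since $(n-v)/(r-v)\ge n/r$, each assertion for the quotient implies the corresponding original assertion. We may therefore assume that $\mu$ is the least dimension of a visible invariant subspace.

Start with the whole space, and replace $E$ by $\hat E$ until $E=0$ or $\hat E=E$. This takes at most $n$ rounds. If the final $E$ is not visible, then $\mu>r$ by Lemma II.6.

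If $E$ is visible, let $V$ be a minimal visible invariant subspace of $E$. It is not the sum of two proper invariant subspaces, since one of them would be visible. Its image $\bar V$ in $W=E/JE$ is therefore zero or irreducible. The complexification of $W/\bar V$ then has at least $\ell(E)-2$ irreducible summands. Hence

$$\mu\le\dim V\le\dim E-\ell(E)+2\le\Big(1-\frac1{2r}\Big)\dim E+2,$$

which gives the second assertion.

The iteration is a rational procedure, but its intermediate numbers might be long. We handle this by the usual modular simulation [13]. Suppose that it makes at most $t$ operations and tests on data of bit length $b$. Represent each number by an unreduced pair of integers. These integers have at most $2^t(b+1)$ bits, so the nonzero numerators that are tested have at most $t2^t(b+1)$ prime divisors in all. A random prime of suitable polynomial bit length avoids these divisors with high probability. Computing the pairs modulo that prime then reproduces every test.

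Finally, take $r=\lfloor n^\alpha\rfloor$. If $\alpha+\beta<1$ and $n$ is large, then $n/(2r)-2>n^\beta$. Each assertion in (10) therefore excludes one of the two cases of GAP$(\alpha,\beta)$. □

## III. The Constraint From Fixed-Order Output Feedback

In the feedback problem of [8, Sec. III], the map $\Phi$ has one term and the prescribed entries lie off the diagonal. There an entire block is prescribed, and the underlying static stabilization problem is now known to be NP-hard [1], [7]. We ask what happens when only one such entry is fixed.

For $k=2$, the factor $n^{1-\epsilon}$ in Theorem II.4 carries over to the constraint $X_{12}=1$. Adjoin a coordinate $\eta$ and extend both $M_i$ by a zero row and column. Use $u_K+\eta$ and $u_K-\eta$ as the first two coordinates. The condition in (2) becomes $u_K^2>\eta^2$, and the minimum is unchanged.

The case $k=1$ needs a different construction. It uses the rank-two displacement structure familiar from Pick matrices.

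*Theorem III.1:* Given an integer $r$ and a rational matrix $A$ with simple eigenvalues in the open unit disk, it is NP-hard to decide whether some $X$ satisfies

$$X\succeq0,\qquad X-AXA'\succeq0,\qquad X_{12}=1,\qquad\operatorname{rank}X\le2r. \tag{11}$$

*Proof:* We reduce from Exact Cover by 3-Sets [4]. Given distinct triples $T_1,\dots,T_N$ in $\{1,\dots,3r\}$, this problem asks whether $r$ of them cover the set. We may assume that $N\ge r+3$, since the remaining instances can be solved by enumeration.

*Step 1: Products.* Put

$$a_i=\sum_{j\in T_i}(r+1)^j,\qquad t=\sum_{j=1}^{3r}(r+1)^j,\qquad\delta=(2rt)^{-2},\qquad c_i=2(1+\delta a_i).$$

The $c_i$ are distinct numbers in $[2,3]$. For a set $S$ of $r$ indices, let $a_S=\sum_{i\in S}a_i$ and $c_S=\prod_{i\in S}c_i$. No carries occur in base $r+1$, so $S$ is a cover exactly when $a_S=t$. Since $a_S\le rt$,

$$1+\delta a_S\le2^{-r}c_S\le e^{\delta a_S}\le1+\delta a_S+\delta/4.$$

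Let $\theta_\pm=2^r(1+\delta(t\pm\frac12))$. Then $(c_S-\theta_-)(\theta_+-c_S)$ is positive if $S$ is a cover and negative otherwise.

*Step 2: The matrix $A$.* Let

$$q_i(s)=s^2+(c_i-1)s+c_i,\qquad q_S=\prod_{i\in S}q_i,\qquad q=\prod_{i=1}^Nq_i.$$

The $q_i$ are distinct and have nonreal roots in the open left half-plane. They satisfy $q_i(0)=c_i$ and $q_i(1)q_i(-1)=4c_i$.

Let $E$ be the space of real strictly proper rational functions with denominator $q$, with basis $1/q_i,\ s/q_i$ for $1\le i\le N$. For any index set $S$, let $E_S$ be the subspace of functions with denominator $q_S$. For $y\in E$ write $y_\infty=\lim_{s\to\infty}sy(s)$, and define

$$(Fy)(s)=sy(s)-y_\infty,\qquad A=(I+F)(I-F)^{-1}.$$

On $E_{\{i\}}$, the map $F$ has characteristic polynomial $q_i$. Thus $A$ has simple nonreal eigenvalues in the open unit disk, and its real invariant subspaces are exactly the $E_S$.

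Put $\Pi_y(s)=y(s)y(-s)$. If $y=(I-F)x$, direct expansion gives

$$\Pi_y(s)-\Pi_{Ay}(s)=2x_\infty\big(x(s)+x(-s)\big). \tag{12}$$

*Step 3: A quadratic form.* Let $[s^{-j}]$ denote a coefficient in the expansion at infinity, and let $\psi(s)=\prod_{l=1}^{r-1}(s^2+l^2)$. Define two quadratic forms on $E$, both with rational coefficients:

$$B_0(y)=-[s^{-2}]\Pi_y+\sum_{l=1}^{r-1}\Pi_y(\mathrm il)=y_\infty^2+\sum_{l=1}^{r-1}|y(\mathrm il)|^2,$$

$$B_1(y)=-\frac{\theta_-\theta_+}{\psi(0)^2}\Pi_y(0)+\frac{4^r(\theta_-+\theta_+)}{\psi(1)^2}\Pi_y(1)-[s^{-4}]\Pi_y.$$

For $|S|=r$, the form $B_0$ is positive semidefinite on $E_S$, and its kernel there is spanned by $y_S=\psi/q_S$. Moreover,

$$B_1(y_S)=-\frac{\theta_-\theta_+}{c_S^2}+\frac{\theta_-+\theta_+}{c_S}-1=\frac{(c_S-\theta_-)(\theta_+-c_S)}{c_S^2}.$$

Set $B=B_1-\kappa B_0$. If $S$ is a cover, then $B(y_S)>0$ for every $\kappa$. If it is not, then $B_1$ is negative definite on the kernel of $B_0$ in $E_S$. Hence $B$ is negative definite on $E_S$ for all large $\kappa$.

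One value of $\kappa$, of polynomial bit length, works for all these $S$. Multiply the matrices of $B_0$ and $B_1$ by a common denominator, and let $\Delta$ bound the absolute values of the resulting integers. For each $S$ that is not a cover, the determinant of the scaled form $B$ on $E_S$ is a nonzero integer polynomial in $\kappa$. Its coefficients have absolute value at most $(2r)!(2\Delta)^{2r}$. By Cauchy's bound it has no root at or above

$$\kappa:=2+(2r)!(2\Delta)^{2r}.$$

Negative definiteness therefore persists down to this value. With this choice, $B$ takes a positive value on some $E_S$ with $|S|=r$ if and only if an exact cover exists.

*Step 4: The prescribed entry.* By construction, $B(y)=\lambda(\Pi_y)$, where $\lambda$ is a linear combination of evaluations and coefficients at infinity. By (12),

$$B(y)-B(Ay)=f_1(y)f_2(y),$$

where $x=(I-F)^{-1}y$ and

$$f_1(y)=x_\infty,\qquad f_2(y)=2\lambda\big(x(s)+x(-s)\big).$$

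These are linear functionals with rational coefficients, and $f_1\ne0$. To see that they are independent, take $x=s(s+1)\psi(s)/q(s)$. Since $N\ge r+3$, this function is $O(s^{-6})$ at infinity. It vanishes at $0$, at $-1$, and at $\pm\mathrm il$ for $1\le l<r$, but not at $1$. Thus $f_1(y)=0$ and $f_2(y)\ne0$ for the corresponding $y$.

Choose rational coordinates on $E$ that begin with $f_1$ and $f_2$. For $\Phi(X)=AXA'$, telescoping gives

$$\mathcal G(yy')_{12}=\sum_{j\ge0}f_1(A^jy)f_2(A^jy)=B(y).$$

Apply Lemma II.1 with $Q=0$ and $C=(e_1e_2'+e_2e_1')/2$. It shows that (11) is solvable exactly when $B$ takes a positive value on some $E_S$ with $|S|\le r$. Such an $S$ can be enlarged to have $r$ elements, so this happens exactly when an exact cover exists. All the data are computed in polynomial time. □

## IV. Concluding Remarks

Prescribing components does not affect the least element method for vectors. For stable type $\mathcal Z$ inequalities with $Q\preceq0$, one prescribed entry makes the minimal rank NP-hard to approximate within $n^{1-\epsilon}$ as soon as there are two terms. Unless P $=$ NP, the tractability established in [8] therefore does not extend to affine restrictions without a further hypothesis, such as the hyper-lattice assumption made there.

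For a diagonal entry, Theorems II.4 and II.7 determine the complexity of GAP$(\alpha,\beta)$ except on the line $\alpha+\beta=1$. The algorithm of Theorem II.7 decides the gap problem and does not construct a matrix of reduced rank. For one term and an off-diagonal entry we have proved only the hardness of the exact problem, and its approximability is left open.
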